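\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{Two inequalities prove the norm one bound\\ for floating point sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mascarenhas showed that if $n+1$ real numbers are added recursively, rounding
to nearest with unit roundoff $u$ and unbounded exponents, and $20nu\le 1$,
then the error is at most $nu/(1+nu)$ times the sum of their absolute values.
Lange and Rump extended the bound to any order of summation and to
$2nu\le\beta-1$, where $\beta$ is the base. We prove it, in this larger range,
by eliminating one variable from two linear inequalities. The argument also
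covers sums of floating point numbers with gradual underflow. For recursive
sums with unbounded exponents, it yields the best constant for every $n$.
\end{abstract}

\section{Introduction}

Rounding error analysis usually starts from the fact that, barring underflow
and overflow, each operation has a relative error of at most the unit
roundoff $u$. Let $s_n$ be the result of adding $y_0,\dots,y_n$ from left to
right, rounding to nearest after each addition. For $nu<1$, this fact gives
the textbook estimate \cite{Higham}
\[
\left|s_n-\sum_{k=0}^n y_k\right|\le\frac{nu}{1-nu}\sum_{k=0}^n|y_k|.
\]
For floating point summands, Rump \cite{Rump} lowered the factor to $nu$, and
Jeannerod and Rump \cite{JR} did the same for every order of summation. The
best factor was found by Mascarenhas, whose main result is the \emph{norm one
bound}
\begin{equation}\label{intro}
\left|s_n-\sum_{k=0}^n y_k\right|\le\frac{nu}{1+nu}\sum_{k=0}^n|y_k|.
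\end{equation}
Assuming $20nu\le1$, he proved it for real $y_k$ when the exponents are
unbounded, and deduced it for floating point $y_k$ in systems with subnormal
numbers \cite[Lemma 5 and Corollary 3]{Masc}. As in his article, $n$ counts
additions here, not summands, and there is no overflow.

Mascarenhas treats \eqref{intro} as an optimization problem. Inside an
induction on $n$, a compactness argument over the data and the rounding
functions produces a worst case. He shows that its partial sums lie in two
adjacent exponent ranges and that all its roundings are ties, and he ends with
a case analysis. He also asks for better proofs. The closest later work we
know is by Lange and Rump \cite{LR}. They derive \eqref{intro} from a general
theorem on perturbed sums, formulated without a floating point grid. In base
$\beta$ their result holds for any order of summation and for
$2nu\le\beta-1$.

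Our aim is a proof of \eqref{intro} that can be checked at a glance. Let $S$
be the sum of the $|y_k|$, and let $\sigma$ be the least power of $\beta$ such
that no rounding error exceeds $u\sigma$ in absolute value. Cut the
computation just before the first error that exceeds $u\sigma/\beta$, and let
$A$ and $B$ be the sums of the absolute errors before and after the cut. We
show that
\[
\beta A+B\le nu\sigma
\qquad\text{and}\qquad
\sigma+B\le S+A.
\]
Eliminating $\sigma$ gives \eqref{intro} whenever $2nu\le\beta-1$, and in
particular when $20nu\le1$. Both inequalities are read off directly from the
given computation. There is no worst case to construct, no induction
hypothesis to carry, no analysis of signs or ties, and no abstract model whose
assumptions must be verified.

The ingredients have precedents. The observation that adding $y$ to a floating
point number causes an error of at most $|y|$ is classical, and it drives the
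proofs in \cite{Rump,JR}. Mascarenhas already bounds the sum of the absolute
local errors, and in the last part of his proof he separates the low additions
of his maximizer from the high ones and looks at the first high one. The two
inequalities above are versions of his estimates which hold for all data,
because $\sigma$, $A$ and $B$ are defined by the errors actually committed.
This is what makes the rest of his argument unnecessary. The range
$2nu\le\beta-1$, the need for a restriction on $n$ and the extension to any
order are due to Lange and Rump, whose setting is more general than ours. Our
account of \cite{LR} rests on its abstract and on our recollection of its
results, not on a line by line comparison, and their proof may well use
related estimates. What we offer is the short direct proof, together with two
by-products that we have not met elsewhere: a sharper correction for underflow
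and the best constant for long recursive sums (Corollaries \ref{corReal}
and~\ref{corLong}).

Section \ref{secDef} fixes the model, Section \ref{secBounds} states the
bounds, and Section \ref{secProofs} proves them without using any result from
the literature. A reader who wants only Mascarenhas's Lemma 5 needs just the
first two proofs.

\section{Definitions}\label{secDef}

We work with the three kinds of systems in \cite{Masc} and keep their names.
It is convenient to describe them with integer mantissas which need not be
normalized.

\begin{definition}[Base and unit roundoff]
We fix integers $\beta\ge2$ and $\mu\ge1$ and set $u:=1/(2\beta^\mu)$. A power
of $\beta$ is a number $\beta^e$ with $e\in\mathbb Z$.
\end{definition}

\begin{definition}[Floating point systems]
The perfect system is
\[
\cP:=\{r\beta^e:\ r,e\in\mathbb Z,\ |r|\le\beta^{\mu+1}\},
\qquad\text{with }\alpha:=0.
\]
Given an integer $e_\alpha$, the IEEE system and the MPFR system are,
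respectively,
\begin{align*}
\cI&:=\{r\beta^e:\ r,e\in\mathbb Z,\ |r|\le\beta^{\mu+1},\ e\ge e_\alpha\},
&&\text{with }\alpha:=\beta^{e_\alpha},\\
\cM&:=\{0\}\cup\{x\in\cP:\ |x|\ge\alpha\},
&&\text{with }\alpha:=\beta^{e_\alpha+\mu}.
\end{align*}
The last two are called unperfect, and $\cF$ denotes any of the three.
\end{definition}

Thus $\cP$ has no underflow, $\cI$ has subnormal numbers, and $\cM$ underflows
without them. The following property is immediate in all three cases:
\begin{equation}\label{grid}
\text{if $h\ge\alpha$ is a power of $\beta$, then $rh\in\cF$ for all integers
$r$ with $|r|\le\beta^{\mu+1}$.}
\end{equation}

\begin{definition}[Rounding]
A rounding of $t\in\mathbb R$ is any point $s\in\cF$ nearest to $t$. Its error
is $|s-t|$.
\end{definition}

Ties may be broken differently each time, so the rounding tuples of
\cite{Masc} are included. In the next definitions $n\ge1$, and
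$y_0,\dots,y_n$ are real numbers which need not belong to $\cF$.

\begin{definition}[Recursive sum]
A recursive sum of $y_0,\dots,y_n$ starts with $s_0:=y_0$. For $k=1,\dots,n$,
the number $s_k$ is a rounding of $t_k:=s_{k-1}+y_k$, with error
$\delta_k:=|s_k-t_k|$.
\end{definition}

\begin{definition}[Sum in any order]
A sum in any order starts with the list $y_0,\dots,y_n$. For $k=1,\dots,n$,
step $k$ removes two entries $a$ and $b$ and inserts a rounding of $a+b$, with
error $\delta_k$. The entry left at the end is $s_n$.
\end{definition}

Recursive sums are a special case of the last definition. For either kind of
sum we write
\[
S:=\sum_{k=0}^n|y_k|
\qquad\text{and}\qquad
E:=\sum_{k=1}^n\delta_k.
\]
Step $k$ changes the exact total of the list by $\pm\delta_k$. Hence
$|s_n-\sum_{k=0}^n y_k|\le E$, and it is enough to bound $E$.

\section{Sharp error bounds}\label{secBounds}

We begin with two facts about a single rounding. We then state the norm one
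bound and its versions for unperfect systems, and finally consider sums which
are too long for it.

\subsection{Basics}

If $a\in\cF$, then $a$ is a candidate when we round $a+b$. Therefore the error
$\delta$ in rounding $a+b$ satisfies
\begin{equation}\label{addend}
\delta\le|b|\qquad\text{for }a\in\cF\text{ and }b\in\mathbb R.
\end{equation}
The second fact is that a large error can only come from a large number.

\begin{lemma}[Large errors]\label{lemLarge}
Let $\sigma$ be a power of $\beta$ with $2u\sigma>\alpha$. If a rounding of
$t$ has error $\delta>u\sigma/\beta$, then $\sigma+\delta\le|t|$.
\end{lemma}

\subsection{Norm one bounds}

The first assertion of the next lemma contains Lemma 5 of \cite{Masc}, because
$20nu\le1$ implies $2nu\le\beta-1$.

\begin{lemma}[Norm one bound]\label{lemMain}
If $2nu\le\beta-1$, then every recursive sum of $y_0,\dots,y_n\in\mathbb R$ in
the perfect system satisfies
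\begin{equation}\label{main}
E\le\frac{nu}{1+nu}\,S,
\end{equation}
and hence \eqref{intro}. The same holds in an unperfect system, provided that
$\delta_k>\alpha/2$ for some $k$.
\end{lemma}

Since the summands are real, the lemma also applies to dot products evaluated
with fused multiply adds: take $y_0=0$ and let $y_1,\dots,y_n$ be the exact
products. With a little more bookkeeping, its proof recovers the extension to
other orders found by Lange and Rump.

\begin{lemma}[Any order]\label{lemAny}
Lemma \ref{lemMain} holds, under the same hypotheses, for sums in any order.
\end{lemma}

The next three corollaries deal with underflow. They hold for sums in any
order, and for recursive sums they do not need Lemma \ref{lemAny}.

\begin{corollary}[IEEE summands]\label{corIEEE}
If $\cF=\cI$, $2nu\le\beta-1$ and all $y_k$ belong to $\cI$, then \eqref{main}
holds.
\end{corollary}

\begin{corollary}[Nonnegative MPFR summands]\label{corMPFR}
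If $\cF=\cM$, $2nu\le\beta-1$ and all $y_k$ are nonnegative elements of $\cM$,
then \eqref{main} holds.
\end{corollary}

\begin{corollary}[Real summands with underflow]\label{corReal}
In any system $\cF$, if $2nu\le\beta-1$ and $y_0,\dots,y_n\in\mathbb R$, then
\begin{equation}\label{max}
E\le\max\left\{\frac{n\alpha}{2},\ \frac{nu}{1+nu}\,S\right\}.
\end{equation}
If also $2uS\ge(1+nu)\alpha$, then \eqref{main} holds.
\end{corollary}

These statements contain Corollaries 3, 4 and 5 of \cite{Masc}. The last of
those assumes $20nu\le1$, has the larger quantity
$\frac{n\alpha}{2}+\frac{nu}{1+nu}\left(\frac{n\alpha}{2}+S\right)$ in place
of the maximum, and requires $uS\ge\alpha$ in order to remove $\alpha$.

\subsection{Long sums}

Let $1=x_0<x_1<x_2<\cdots$ be the elements of $\cP$ in $[1,\infty)$, and let
$N$ be the integer $(\beta-1)\beta^\mu=(\beta-1)/(2u)$. The hypothesis
$2nu\le\beta-1$ says that $n\le N$, and
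\begin{equation}\label{ladder}
x_n=1+2nu\quad\text{for }0\le n\le N,
\qquad
x_{n+N}=\beta x_n\quad\text{for }n\ge0.
\end{equation}
The following example continues Example 1 of \cite{Masc} beyond $\beta$.

\begin{example}[Rounding up at every step]\label{exUp}
In the perfect system, take $y_0:=1$ and $y_k:=(x_k-x_{k-1})/2$ for $k\ge1$,
and sum recursively, breaking ties upward. Each $t_k$ is the midpoint of
$x_{k-1}$ and $x_k$, so $s_k=x_k$. Since $S=(x_n+1)/2$, we have
\[
s_n-\sum_{k=0}^n y_k=\frac{x_n-1}{2}=\frac{x_n-1}{x_n+1}\,S.
\]
\end{example}

For $n\le N$ the factor multiplying $S$ is $nu/(1+nu)$, so \eqref{intro} is
attained. For $n>N$ the factor is larger, because the gaps above $\beta$
exceed $2u$ and so $x_n>1+2nu$. Thus neither the constant nor the range in
Lemma \ref{lemMain} can be improved. In fact, the example is a worst case for
recursive sums of every length.

\begin{corollary}[Recursive sums of any length]\label{corLong}
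For every $n\ge1$, every recursive sum of $y_0,\dots,y_n\in\mathbb R$ in the
perfect system satisfies
\begin{equation}\label{long}
E\le\frac{x_n-1}{x_n+1}\,S.
\end{equation}
\end{corollary}

\section{Proofs}\label{secProofs}

We prove the three lemmas first and then deduce the corollaries.

\subsection{Lemmas}

\begin{proof}[Proof of Lemma \ref{lemLarge}]
The number $2u\sigma$ is a power of $\beta$ greater than $\alpha$, and
$\alpha$ is zero or a power of $\beta$, so $h:=2u\sigma/\beta\ge\alpha$. Since
$\sigma=\beta^{\mu+1}h$, property \eqref{grid} shows that $\cF$ contains
$\pm\sigma$ and all multiples of $h$ between them. Every point of
$[-\sigma,\sigma]$ is therefore within $h/2=u\sigma/\beta$ of $\cF$, and so
$|t|>\sigma$. One of $\pm\sigma$ is then at distance $|t|-\sigma$ from $t$,
which gives $\delta\le|t|-\sigma$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemMain}]
There is nothing to prove if $E=0$, so in the perfect system too we may assume
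that some $\delta_k$ exceeds $\alpha/2$. Let $\sigma$ be the least power of
$\beta$ such that $\delta_k\le u\sigma$ for all $k$. Then $2u\sigma>\alpha$,
and there is a first index $m$ with $\delta_m>u\sigma/\beta$. Write $E=A+B$,
where
\[
A:=\sum_{k=1}^{m-1}\delta_k
\qquad\text{and}\qquad
B:=\sum_{k=m}^{n}\delta_k.
\]
Since $\beta\delta_k\le u\sigma$ for $k<m$ and $\delta_k\le u\sigma$ for
$k\ge m$,
\begin{equation}\label{first}
\beta A+B\le nu\sigma.
\end{equation}
The number $t_m$ differs from $y_0+\dots+y_m$ by at most $A$, so Lemma
\ref{lemLarge} gives
\[
\sigma+\delta_m\le|t_m|\le|y_0|+\dots+|y_m|+A.
\]
For $k>m$ we have $s_{k-1}\in\cF$, so $\delta_k\le|y_k|$ by \eqref{addend}.
Adding these inequalities to the previous one, we get
\begin{equation}\label{second}
\sigma+B\le S+A.
\end{equation}
Now add $nu$ times \eqref{second} to \eqref{first}. The terms in $\sigma$
cancel, leaving
\begin{equation}\label{last}
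(\beta-nu)A+(1+nu)B\le nuS.
\end{equation}
The hypothesis on $n$ says that $\beta-nu\ge1+nu$. Hence $(1+nu)E\le nuS$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemAny}]
Assume again that some $\delta_k$ exceeds $\alpha/2$, and choose $\sigma$ as
above. Call step $k$ large if $\delta_k>u\sigma/\beta$, and small otherwise.
Let $A$ be the sum of the errors of the small steps and $B$ that of the large
steps. Then \eqref{first} holds as before. It remains to prove \eqref{second},
because \eqref{last} and \eqref{main} follow from these two inequalities.

The initial entries of the list are unmarked. Mark the result of a step if the
step is large or has a marked operand. Marked entries belong to $\cF$, and the
final entry is marked because some step is large. Give weight $\sigma$ to each
marked entry and weight $|x|$ to each unmarked entry $x$. The total weight of
the list starts at $S$ and ends at $\sigma$. Consider a step with operands
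$a,b$ and error $\delta$.
\begin{itemize}
\item Suppose that neither operand is marked. If the step is small, its result
weighs at most $|a|+|b|+\delta$. If it is large, its result weighs
$\sigma\le|a|+|b|-\delta$, by Lemma \ref{lemLarge}.
\item Suppose that an operand, say $a$, is marked. The result weighs the same
as $a$, so the total falls by the weight of $b$. This weight is at least
$\delta$: by \eqref{addend} if $b$ is unmarked, and because
$\delta\le u\sigma\le\sigma$ if $b$ is marked.
\end{itemize}
Thus a small step raises the total weight by at most its error, and a large
step lowers it by at least its error. Hence $\sigma\le S+A-B$, which is
\eqref{second}.
\end{proof}

\subsection{Corollaries}

\begin{proof}[Proof of Corollary \ref{corIEEE}]
All elements of $\cI$ are integer multiples of $\alpha$, and therefore so are
the $\delta_k$. Either $E=0$, or some $\delta_k$ is at least $\alpha$ and
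Lemma \ref{lemMain} or \ref{lemAny} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corMPFR}]
Nonnegative numbers have nonnegative roundings, so all entries of the list are
nonnegative elements of $\cM$. Each number $t$ that we round is therefore zero
or at least $\alpha$. Since $0,\alpha\in\cM\subset\cP$ and
$\cP\setminus\cM\subset(-\alpha,\alpha)$, a rounding of such a $t$ in $\cM$ is
also a rounding of $t$ in $\cP$. The computation is thus a sum in the perfect
system, and Lemma \ref{lemMain} or \ref{lemAny} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corReal}]
If all $\delta_k$ are at most $\alpha/2$, then $E\le n\alpha/2$. Otherwise
Lemma \ref{lemMain} or \ref{lemAny} gives \eqref{main}. This proves
\eqref{max}. The condition $2uS\ge(1+nu)\alpha$ says that the second term in
the maximum is at least the first.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corLong}]
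Inequality \eqref{long} is equivalent to $S+E\le x_n(S-E)$. For $n\le N$ it is
Lemma \ref{lemMain}, by \eqref{ladder}. For $n>N$ we use induction. Let
$j:=n-N\ge1$ and
\[
S':=\sum_{k=0}^j|y_k|,\qquad
E':=\sum_{k=1}^j\delta_k,\qquad
S'':=S-S',\qquad
E'':=E-E'.
\]
The last $N$ steps form a recursive sum of $s_j,y_{j+1},\dots,y_n$, and
$|s_j|\le S'+E'$. Since $Nu/(1+Nu)=(\beta-1)/(\beta+1)$, Lemma \ref{lemMain}
gives $(\beta+1)E''\le(\beta-1)(S'+E'+S'')$, that is,
\[
S+E\le\beta\bigl((S'+E')+(S''-E'')\bigr).
\]
By induction $S'+E'\le x_j(S'-E')$, and $S''-E''\ge0$ by \eqref{addend}. As
$x_j\ge1$, it follows that $S+E\le\beta x_j(S-E)=x_n(S-E)$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{Higham}
N.~J. Higham, \emph{Accuracy and Stability of Numerical Algorithms}, second
edition, SIAM, Philadelphia, 2002.

\bibitem{JR}
C.-P. Jeannerod and S.~M. Rump, Improved error bounds for inner products in
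floating-point arithmetic, \emph{SIAM J. Matrix Anal. Appl.} 34 (2013),
338--344.

\bibitem{LR}
M. Lange and S.~M. Rump, Sharp estimates for perturbation errors in
summations, \emph{Math. Comp.} 88 (2019), 349--368.

\bibitem{Masc}
W.~F. Mascarenhas, Floating point numbers are real numbers, arXiv:1605.09202,
2016.

\bibitem{Rump}
S.~M. Rump, Error estimation of floating-point summation and dot product,
\emph{BIT} 52 (2012), 201--220.

\end{thebibliography}

\end{document}
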